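# Equilibrium under Correlated Jamming Is Undecidable for Joint Source-Channel Systems on Fixed Finite Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the zero-sum game in which an i.i.d. source is sent over a memoryless channel against a jammer that sees the whole codeword. Budkuley, Dey and Prabhakaran gave matching conditions that suffice for a Nash equilibrium. We show that, when encoder and decoder share no randomness, no decidable condition is both necessary and sufficient. On certain fixed, very large finite alphabets, with a uniform source and no cost constraints, deciding whether an equilibrium exists at some block length is equivalent to the halting problem. The hard instances have an explicit lower value, and a single shared secret bit gives each of them an uncoded equilibrium at every block length. Moreover, for one fixed source and one fixed deterministic channel, no algorithm approximates the minimax distortion from the distortion measure. The proof combines the undecidability theorem of Bowen, Chapman, Lubotzky and Vidick with a rigidity theorem: in the systems we construct, correlated jamming forces every sufficiently good code to be close to an interleaver.

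## I. Introduction

This work asks when a Joint Source-Channel Communication System with a Jammer (JSCCSJ) has an equilibrium, and what distortion its user can guarantee. Without a jammer, the separation theorem [1] gives the optimal distortion, and Gastpar, Rimoldi and Vetterli [2] characterize when uncoded transmission attains it. It is natural to hope for a similar theory when a jammer listens to the transmission.

Başar [3] finds a saddle point for a scalar Gaussian system with such a jammer. Budkuley, Dey and Prabhakaran [4] pose the game for general sources, channels and block lengths. They give matching conditions under which uncoded transmission and i.i.d. jamming are in equilibrium, and leave unmatched systems open. Kochman, Mazumdar and Polyanskiy [5] and Young and Polyanskiy [6] obtain bounds for a worst-case version, where separation is suboptimal. Vora and Kulkarni [7] prove asymptotic minimax theorems for non-symmetrizable channels when the jammer does not see the codeword.

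Undecidability is known elsewhere in information theory, including channels with memory [8], network coding [9] and Gaussian networks [10]. Our source of undecidability is the theorem on subgroup tests in [11], [12]. The closest earlier use of it that we know is [13], on quantum capacity. The system here is classical and memoryless, with one sender and one receiver.

We show that the problem posed in [4] has no algorithmic solution for unassisted codes, even on fixed finite alphabets. From a Turing machine we compute a noise level and a distortion measure. If the machine halts, the game has an exact equilibrium at some block length. If it does not, the upper and lower values differ by at least one at every block length. The main step is a converse that applies to all stochastic block codes.

Section II defines the game. Section III states and proves the main result, and Section IV derives its consequences. Sections V and VI discuss its scope and conclude.

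## II. System Model and Problem Statement

### A. The Communication Setup

We use the model of [4] with finite alphabets and with both cost functions equal to zero. A system is then a triple $(p_S,W,d)$, consisting of a source law, a channel $W(y|x,j)$ and a distortion measure $d\ge0$.

The encoder $f$ maps the i.i.d. block $S^n$ to $X^n$. The jammer $\lambda$ sees all of $X^n$ and chooses $J^n$. The channel acts memorylessly, and the decoder $g$ maps $Y^n$ to $\hat S^n$. All three maps may be stochastic. Unless stated otherwise, their random choices are independent. The user minimizes, and the jammer maximizes,
$$D(f,\lambda,g)=\frac1n\sum_{i=1}^n\mathbb E\,d(S_i,\hat S_i).$$
Logarithms are binary, $h$ is the binary entropy function, and $[n]=\{1,\dots,n\}$.

### B. The Problem Statement

A Nash equilibrium is a triple $(f^*,\lambda^*,g^*)$ such that
$$D(f^*,\lambda,g^*)\le D(f^*,\lambda^*,g^*)\le D(f,\lambda^*,g)\qquad\text{for all }f,\lambda,g.$$
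By compactness, the upper and lower values
$$\overline D_n=\min_{f,g}\max_\lambda D,\qquad \underline D_n=\max_\lambda\min_{f,g}D$$
are attained. Hence an equilibrium exists at length $n$ exactly when $\overline D_n=\underline D_n$.

Concatenating independent codes shows that $n\overline D_n$ is subadditive, because one block only supplies the jammer with private randomness for attacking the other. The *minimax distortion* is therefore
$$D^*=\lim_n\overline D_n=\inf_n\overline D_n .$$
We ask whether the existence of an equilibrium can be decided and whether $D^*$ can be computed.

## III. The Main Result

**Theorem 1.** *There are fixed finite alphabets and a fixed family of channels $W_\kappa$ with the following properties. The transition probabilities are integer polynomials in $\kappa$, and $W_0$ is deterministic. Let $p_S$ be uniform. An algorithm maps each Turing machine $M$ to rational $\kappa$, $d$ and $v$ such that, for the system $(p_S,W_\kappa,d)$:*

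1. *$\underline D_n=v$ for every $n$. If encoder and decoder share one uniform bit hidden from the jammer, a letter-by-letter code and a constant jamming signal form an equilibrium at every $n$.*
2. *If $M$ halts, then at some $n$ a deterministic code and a constant jamming signal form an equilibrium.*
3. *If $M$ does not halt, then $\overline D_n\ge v+1$ for every $n$.*

*The algorithm also outputs rational $d_0$ and $v_0$ such that, for the system $(p_S,W_0,d_0)$:*

4. *$D^*\le v_0$ if $M$ halts, and $D^*\ge v_0+1$ otherwise.*

*Proof of Theorem 1:* Part A turns $M$ into a problem about interleavers. Part B builds the system and its equilibria. Part C shows that every good code yields a good interleaver, and Part D deduces the converse.

### Part A: The Interleaver Problem

Call the elements of $[m]$ *lanes* and the elements of $[n]\times[m]$ *positions*. For a function $\phi$ on sets of lanes and a set $E$ of positions, write
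$$\phi_n(E)=\sum_{i=1}^n\phi(\{p:(i,p)\in E\}).$$
An *interleaver* is a bijection $\pi$ from source positions to channel positions. Given $P\subseteq[m]$ and set functions $\phi,\psi$, define
$$\operatorname{loss}(\pi)=\max_{E\subseteq[n]\times P}\big\{\phi_n(\pi^{-1}E)-\psi_n(E)\big\}.$$
Later the jammer will erase $E$, causing damage $\phi_n(\pi^{-1}E)$ at price $\psi_n(E)$.

Throughout, $\gamma$ denotes a positive rational computable from $M$. Its value may change between statements. *Fixed* means independent of $M$.

**Lemma 2.** *There are fixed $m$ and $P\subseteq[m]$, a fixed $\psi:2^P\to\{0,\dots,m-|P|\}$ with $\psi(\emptyset)=0$, and fixed permutations $\pi^0,\pi^1$ of $[m]$, such that one can compute from $M$ a function $\phi:2^{[m]}\to\mathbb Q$ satisfying the following.*

- *(a) $\phi(\emptyset)=0$, adding a lane raises $\phi$ by at least $2$, and $\phi$ is bounded by a fixed constant.*
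- *(b) $\frac12\sum_{t=0}^1\phi((\pi^t)^{-1}a)\le\psi(a)$ for all $a\subseteq P$.*
- *(c) If $M$ halts, some interleaver has loss $0$.*
- *(d) Otherwise, for every $n$, every interleaver has loss at least $\gamma n$.*

We need three auxiliary results. An *action* assigns to each member of a finite set $G$ of generators a permutation of a finite nonempty set $\Omega$. Words in the generators and their inverses act from right to left, and $e$ is the empty word. The *distance* between two points is the least length of a word taking one to the other. At most $(2|G|+1)^\rho$ points lie within distance $\rho$ of a given point.

A *test* consists of $G$, a finite set $K$ of words and a family $\mathcal A\subseteq2^K$. It *rejects* $x\in\Omega$ if $\{w\in K:wx=x\}\notin\mathcal A$.

**Lemma 3** ([11, Theorems 7.3–7.4] and [12, Theorem 2.31]; see also [13, Proposition 2]). *One can compute from $M$ a test with the following property. If $M$ halts, some action has no rejected point. Otherwise, in every action at least a fraction $\gamma$ of the points are rejected.*

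The cited tests draw one of finitely many challenges at random. To obtain the form above, require a point to pass all challenges of positive probability. This preserves perfect actions and can only increase rejection.

We first make the test independent of $M$. As in the tiling construction of Gottesman and Irani [14], the instance is stored in a length and recovered by a counter.

Suppose a test has distinguished generators $t_i,\mu_i$ for $i=1,2,3$. Call $x$ *$i$-marked* if $\mu_ix=x$. Given positive integers $T_1,T_2,T_3$, call $x$ *faulty* if it is rejected, or if for some $i$ the *window* $x,t_ix,\dots,t_i^{T_i-1}x$ does not have exactly one $i$-marked term.

**Lemma 4.** *There is a fixed test for which one can compute $T_1,T_2,T_3$ from $M$ with the following property. If $M$ halts, some action has no faulty point. Otherwise, in every action at least a fraction $\gamma$ of the points are faulty.*

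*Proof.* Tests can read labels. A label bit at $x$ is represented by whether a dedicated generator $\mu$ fixes $x$. Any labelling of an action on $\Omega$ is realized on $\Omega\times\mathbb Z_2$: the old generators act on the first coordinate, and $\mu$ fixes or flips the second according to the bit. The bit at $wx$ is read using the word $w^{-1}\mu w$. An equation $wx=w'x$ is read using $w'^{-1}w$.

*Normal form.* A *row* is a triple of generators $(\sigma,\sigma',\sigma'')$ together with a Boolean rule on the four statements
$$\sigma x=x,\qquad \sigma'x=x,\qquad \sigma''x=x,\qquad \sigma\sigma'x=\sigma''x.$$
There are $2^{16}$ possible rules.

We rewrite the test of Lemma 3 as a list of rows. Introduce a generator $[w]$ for $w=e$, for each letter $s^{\pm1}$, and for each suffix of a word in $K$. Add rows requiring $[e]x=x$, $[s][s^{-1}]x=[e]x$, and $[u][w]x=[uw]x$ for each suffix $uw$ with first letter $u$. Express membership in $\mathcal A$ by a 3-CNF formula with auxiliary variables. Represent these variables by label generators, and add one row per clause.

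A perfect action gives an action passing all rows. Conversely, suppose all rows hold within a computable distance of $x$. Then $[w]x=wx$ for $w\in K$, where each $s$ acts as $[s]$, so the original test accepts $x$. The bound on the size of balls shows that a computable gap survives.

Number the generators $0,\dots,T_1-1$ and the rows $0,\dots,T_2-1$. Let row $r$ use the generators $a_1(r),a_2(r),a_3(r)$. By adding trivial rows, arrange that every generator is used and that $T_1,T_2$ are coprime.

Let $k(q,r)\in\{0,\dots,T_1T_2-1\}$ be congruent to $q$ modulo $T_1$ and to $r$ modulo $T_2$. Put $\beta=2^{19}$. Define $T_3-1$ to be the integer whose base-$\beta$ digit number $k(q,r)$ encodes the rule of row $r$ and the three *selection bits* $\mathbf 1\{a_i(r)=q\}$.

*The fixed test.* It has generators $t_1,t_2,t_3,y,y_1,y_2,y_3$. Its labels are the three marks, a digit $\operatorname{dig}(x)\in\{0,\dots,\beta-1\}$ and a carry bit $\operatorname{car}(x)$. Call a point *initial* if it is both 1-marked and 2-marked. The test imposes the following at $x$.

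- (R1) $t_it_jx=t_jt_ix$, and $t_j$ preserves the $i$-mark for $j\ne i$.
- (R2) If $t_3x$ is 3-marked, then $\operatorname{dig}(x)=0$. Otherwise, put $u=\operatorname{dig}(t_3x)+\operatorname{car}(x)$. Then $\operatorname{dig}(x)=u\bmod\beta$; also $\operatorname{car}(x)=1$ if $x$ is initial, and $\operatorname{car}(t_1t_2x)=\lfloor u/\beta\rfloor$ if $t_1t_2x$ is not initial.
- (R3) $yt_2x=t_2yx$ and $y_it_1x=t_1y_ix$. The generators $y,y_i$ preserve all marks.
- (R4) If $x$ is 3-marked, then $y_ix=yx$ whenever selection bit $i$ of $\operatorname{dig}(x)$ is set, and $(y_1,y_2,y_3)$ satisfies at $x$ the rule encoded in $\operatorname{dig}(x)$.

*Halting case.* Let $(\sigma_q)$ pass all rows on $\Omega$. Use the points
$$(\omega,q,r,l)\in\Omega\times\mathbb Z_{T_1}\times\mathbb Z_{T_2}\times\mathbb Z_{T_3}.$$
Let $t_i$ increment the $i$th cyclic coordinate, and place the $i$-marks where it is zero. Let $y$ apply $\sigma_q$ to $\omega$, and let $y_i$ apply $\sigma_{a_i(r)}$. Label the point with digit $k(q,r)$ of $T_3-1-l$, and with the carries arising from adding one. No point is faulty.

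*Non-halting case.* Call a point *clean* if no faulty point lies within distance $\rho$. Here $\rho$ is a sufficiently large fixed multiple of $T_1T_2+T_3$, so that it covers every point visited below.

Near a clean point, define the $i$th coordinate of $x$ as the unique $k\in\{0,\dots,T_i-1\}$ for which $t_i^{-k}x$ is $i$-marked. By the window condition and (R1), $t_i$ increments this coordinate cyclically and preserves the other two. By (R2), the digit at coordinates $(q,r,l)$ is digit $k(q,r)$ of $T_3-1-l$. This follows by downward induction on $l$ and upward induction on $k(q,r)$.

Let $O$ be the set of points carrying all three marks, and put $\tilde\sigma_q=t_1^{-q}yt_1^q$. For $o\in O$ near a clean point and $q=a_i(r)$, rules (R1), (R3) and (R4) give
$$y_it_2^ro=t_1^{-q}y_it_1^qt_2^ro=t_1^{-q}y\,t_2^rt_1^qo=t_2^r\tilde\sigma_qo.\tag{1}$$
The point $\tilde\sigma_qo$ carries marks 2 and 3 by its definition, and mark 1 by (1). Hence it lies in $O$.

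Let $\sigma_q$ be the first-return permutation of $\tilde\sigma_q$ on $O$. By (1) and (R4) at the points $t_2^ro$, every clean $o\in O$ passes all rows under $(\sigma_q)$.

Suppose a fraction $\eta<1$ of all points are not clean. Every clean point is reached from $O$ by one of $T_1T_2T_3$ words, so $O$ has density at least $(1-\eta)/(T_1T_2T_3)$. The gap of the normal form is therefore at most $T_1T_2T_3\,\eta/(1-\eta)$. This gives a computable lower bound on $\eta$, and hence on the fraction of faulty points. ∎

Next we let an adversary search for the faults. Consider actions on $V=[n]\times\mathbb Z_C$, and call the second coordinate $c(x)$ the *colour* of $x$. Given a finite set $\Sigma\ni0$ and a function $F$ on $(\mathbb Z_C\times\Sigma)^K$, define the *score* of an action as
$$\max_{z:V\to\Sigma}\ \sum_{x\in V}F\big((c(wx),z(wx))_{w\in K}\big).\tag{2}$$

**Lemma 5.** *There are fixed $G$, $K\ni e$, $C\ge2$ and $\Sigma$ for which one can compute from $M$ a rational $F$ with the following properties. We have $|F|\le2$, and the summand in (2) vanishes when $z(x)=0$. If $M$ halts, some action has score $0$. Otherwise every action has score at least $\gamma n$.*

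*Proof.* Take the test of Lemma 4. Add $e,t_i,\mu_i,\mu_it_i$ to $K$ without changing which points are rejected. Put $C=2|K|+1$ and $\Sigma=\{0,*\}\cup\{\mathrm{long}_i,\mathrm{short}_i:i\le3\}$.

Say that $x$ *looks rejected* if $\{w:c(wx)=c(x)\}\notin\mathcal A$. Say that it *looks $i$-marked* if $c(\mu_ix)=c(x)$. Suppressing the index $i$, define the summand at $x$ as follows.

- If $z(x)=*$, it is $1$ when $x$ looks rejected or some $w\in K$ has $c(wx)=c(x)$ and $z(wx)\ne*$. Otherwise it is $0$.
- If $z(x)=\mathrm{long}$, it is $-1$ when $x$ looks marked. Otherwise it is $\frac1T-(1-\frac1T)\mathbf 1\{z(tx)\neq\mathrm{long}\}$.
- If $z(x)=\mathrm{short}$, it is
$$\mathbf 1\{x\text{ looks marked}\}-\tfrac1T-\mathbf 1\{z(tx)\ne\mathrm{short}\text{ and }tx\text{ does not look marked}\}.$$

*Halting case.* Take an action on $\Omega$ without faulty points. The graph joining $x$ to each $wx\ne x$, $w\in K$, has degree less than $C$. So it has a proper colouring $c_0:\Omega\to\mathbb Z_C$. Let each generator act on $V=\Omega\times\mathbb Z_C$ by
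$$s(x,c)=(sx,\ c+c_0(sx)-c_0(x)).$$
No point is faulty, and a word in $K$ preserves the colour of a point exactly when it fixes that point. Thus $*$ earns nothing.

Each $t$-orbit splits into stretches of $T-1$ unmarked points followed by a marked point. In a stretch, the positive terms from "long" total at most $1-1/T$. If there are any, consider the last unmarked point labelled "long". Either it pays $1-1/T$, or the marked point after it is labelled "long" and pays $1$.

Now split the orbit into periods that begin with a marked point. The only positive term from "short" is the $1$ earned at that point. If it is earned, either all $T$ points pay $1/T$, or the point before the first one not labelled "short" pays $1$. Hence the score is $0$.

*Non-halting case.* Let $s$ be the score. Call $x$ *confused* if $c(wx)=c(x)$ but $wx\ne x$ for some $w\in K$. Among the points that are confused or look rejected, at least a fraction $1/C$ form an independent set in the graph above. Labelling only these with $*$ earns $1$ each. So at most $Cs$ points are confused or look rejected.

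If no term of a window looks marked, labelling the window "long" earns at least $1/T$. If two terms look marked, take consecutive such terms $x'$ and $t^kx'$, with $1\le k<T$. Labelling $x',\dots,t^{k-1}x'$ "short" earns $1-k/T\ge1/T$.

These gains add over windows whose extended sets $\{x,\dots,t^Tx\}$ are disjoint, and each extended set meets at most $2T$ others. So at most $T(2T+1)s$ windows are of these two kinds. Any other window violating the marking condition contains a confused point. The number of faulty points is therefore at most
$$s\Big(C+\sum_iT_i(2T_i+1+C)\Big).$$
Lemma 4 completes the proof. ∎

*Proof of Lemma 2.* Call the elements of $G\cup\{0\}$ *tags*. Bijections $\pi_a:V\to V$, one for each tag, define an action in which $s\in G$ acts as $\pi_0^{-1}\pi_s$. Every action arises in this way. For each $w\in K$, fix tags $a_1,\dots,a_{2k}$, with $k=k(w)\ge1$, such that $w$ always acts as
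$$\pi_{a_{2k}}^{-1}\pi_{a_{2k-1}}\cdots\pi_{a_2}^{-1}\pi_{a_1}.\tag{3}$$
For $e$, use $(0,0)$.

*Nodes.* A *node* has a label register with tag $0$, and a message register $(w,r)$ with tag $a_r$ for each $w\in K$ and $r\le2k(w)$. A register is a fixed, sufficiently large set of lanes. Given a set of erased lanes, the *content* of a register is the indicator string of its erased lanes.

Fix a surjection from contents of the label register onto $\Sigma$, sending zero to $0$. Call the zero message *silent*. Fix a surjection from the other messages onto $\mathbb Z_C\times\Sigma$, called their *meaning*.

Consider a node of colour $c$, with label $z$ and messages $b_{w,r}$. Its *reward* is $0$ if $z=0$. It is $-2$ if $z\ne0$ and some $b_{w,1}$ is silent. Otherwise it is $F$ evaluated at the meanings of $(b_{w,1})_{w\in K}$. Put
$$\begin{aligned}\phi^0={}&\text{reward}-4\,\#\{w:\ b_{w,2k}\text{ is not silent and does not mean }(c,z)\}\\&-4\,\#\{(w,r):\ r<2k\text{ even},\ b_{w,r}\ne b_{w,r+1}\},\\ \psi^0={}&4\,\#\{(w,r):\ r\text{ odd},\ b_{w,r}\ne b_{w,r+1}\}.\end{aligned}$$
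Let the fixed integer $L_0$ bound $|\phi^0|$ and $\psi^0$, and put $L=3L_0+2$.

Give the lanes of a node the *ranks* $1,\dots,\nu$. Let $\theta$ be the sum of the ranks of its erased lanes, plus the number of unordered pairs of its erased lanes with equal tags.

Let $P$ consist of $C$ nodes, one of each colour. On subsets of $P$, define
$$\phi=\sum_{\text{nodes}}(\phi^0+L\theta),\qquad\psi=\sum_{\text{nodes}}(\psi^0+L\theta).$$
Add $\max\psi$ *spare* lanes of rank $\nu+1$ to obtain $[m]$. Each erased spare lane adds $L(\nu+1)$ to $\phi$. Then $m,P,\psi$ are fixed, and (a) holds.

*Regular interleavers.* Identify the nodes in $n$ letters with $V$. Call $\pi$ *regular* if, for some bijections $(\pi_a)$, it sends each lane with tag $a$ at node $x$ to the lane of the same rank at node $\pi_ax$. We claim that the loss of a regular interleaver equals the score of its action.

The $\theta$ terms cancel. For each $x$ and $w$, formula (3) traces a path from $x$ to $wx$ that alternates between source and channel nodes. Its $r$th step uses register $(w,r)$. Every penalty of $4$ belongs to exactly one such path, and we charge it to the starting point $x$.

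If $x$ is charged, its net contribution is at most $-2$. If not, each of its first messages is silent or means $(c(wx),z(wx))$. In both cases its contribution is at most the summand in (2). Equality holds when true messages are placed on all paths. This proves the claim, and (c) follows.

For (b), let $\pi^t$ shift every node's colour by $t$ and fix the spare lanes. Fix the contents of a channel node. Its reward does not depend on $t$ and is at most $2$. If the reward is positive, then $b_{e,1}$ is not silent. In that case either $b_{e,1}\ne b_{e,2}$, or the message names the wrong source colour for at least one $t$. The average penalty is then at least $2$, which proves (b).

*Arbitrary interleavers.* Let $\pi$ have loss $\ell$. Changing an interleaver at $k$ positions changes its loss by $O(k)$, with a fixed constant.

Consider the positions whose rank $\pi$ lowers. Greedily select at least a fraction $1/(2m)$ of them, lying in distinct source letters and with images in distinct channel letters. Their images lie in $[n]\times P$. Erasing these images gains at least $L-2L_0\ge1$ each. So at most $2m\ell$ positions are lowered.

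The rank changes sum to zero, so only $O(\ell)$ positions change rank. Rematching them gives a rank-preserving interleaver of loss $\ell'=O(\ell)$. On lanes of rank $u\le\nu$, it acts by some bijection $\tau_u$ of $V$.

Let ranks $u,u'$ have the same tag. Among the nodes with $\tau_ux\ne\tau_{u'}x$, select at least a third so that the pairs $\{\tau_ux,\tau_{u'}x\}$ are disjoint. Erase the images of these two lanes for each selected node. The pair term in $\theta$ appears only on the source side, so each node gains at least $L-3L_0\ge1$. Thus $\tau_u$ and $\tau_{u'}$ differ at no more than $3\ell'$ nodes.

Choosing one $\tau_u$ for each tag now gives a regular interleaver of loss $O(\ell)$. Lemma 5 yields (d). ∎

### Part B: The System and Its Equilibria

Let $A=\mathbb F_2^2$. A *list* is a subset of $A$ of size $1$, $2$ or $4$, or equivalently a coset of a subspace. Take $\mathcal S=\mathcal X=A^m$, and let $\mathcal Y=\hat{\mathcal S}$ be the set of $m$-tuples of lists.

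A jamming letter is a tuple $j=(j_p)_{p\in[m]}$ of subspaces of the following form. For some $a\subseteq P$,

- $j_p=A$ on the lanes in $a$;
- $j_p=\{0\}$ on the first $\psi(a)$ lanes outside $P$;
- $j_p$ is any line on each remaining lane.

The channel $W_0$ outputs $(x_p+j_p)_p$. So the jammer normally shows a pair containing each symbol, and must reveal $\psi(a)$ symbols in order to erase the lanes $a$. The channel $W_\kappa$ then replaces each pair by its complement, independently with probability $\kappa$.

For a vector $\hat s$ of lists, let $a(\hat s)$ be the set of places holding $A$, and let $b(\hat s)$ be the set of places holding singletons. With an integer $B\ge4$ to be chosen in Part D, put $\kappa=1/(2^B+1)$, $v=m(1+B\kappa)$, and
$$d(s,\hat s)=m+\phi(a(\hat s))-|b(\hat s)|+\sum_{p=1}^m\Big(B\,\mathbf 1\{s_p\notin\hat s_p\}+B\kappa\,\mathbf 1\{|\hat s_p|\ne2\}\Big).\tag{4}$$
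Then $d\ge0$. Define $d_0$ and $v_0$ by the same formulas with $\kappa=0$. We will obtain a gap of $1/B$. Multiplying $d,v,d_0,v_0$ by $B$ then gives the theorem as stated.

From now on, write $N=nm$, let $p,q$ denote positions, and write $S,X,Y,\hat S$ for whole blocks.

*A constant jammer guarantees $v$.* Let the jammer use one fixed line in every lane. The channel becomes $N$ binary symmetric channels. Since $h(\kappa)=B\kappa-\log(1-\kappa)$, every code satisfies
$$H(S|\hat S)\ge2N-N(1-h(\kappa))=N\Big(B\kappa+\log\frac2{1-\kappa}\Big).\tag{5}$$
For a symbol $s$ and a list $R$, define
$$\alpha(s,R)=B\,\mathbf 1\{s\notin R\}+\begin{cases}B\kappa-1,&|R|=1,\\0,&|R|=2,\\B\kappa+2,&|R|=4.\end{cases}$$
By Lemma 2(a), $d(s,\hat s)\ge m+\sum_p\alpha(s_p,\hat s_p)$. Also,
$$\sum_s2^{-\alpha(s,R)}\le2(1+2^{-B})=\frac2{1-\kappa}.$$
This is an equality for pairs and is clear for $R=A$. For singletons it reduces to $2^{B\kappa}\ge1+2\kappa$, which holds because $B\ln2\ge2$.

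Gibbs' inequality now gives $H(S_p|\hat S_p)\le\mathbb E\,\alpha(S_p,\hat S_p)+\log\frac2{1-\kappa}$. Summing over $p$ and using (5) gives $D\ge v$. Conditioning on a shared key shows that the bound also holds for codes with a key.

*Interleaver codes.* Given $\pi$, send $X_{\pi p}=S_p$ and decode $\hat S_p=Y_{\pi p}$. Each summand in (4) has mean $B\kappa$, whatever the jammer does. If $E$ is the set of erased channel positions, then
$$nD=nv+\mathbb E\big[\phi_n(\pi^{-1}E)-\psi_n(E)\big].\tag{6}$$
Lemma 2(c) now gives statement 2. Identity (6) also holds with $\kappa=0$, which gives the first half of statement 4.

Given a shared bit $t$, apply $\pi^t$ to every letter. The codeword is uniform for either value of $t$, so $E$ is independent of $t$. Lemma 2(b) and (6) give $D\le v$ against every jammer. In particular, for each jammer one of the two deterministic codes has $D\le v$. Hence $\underline D_n=v$, and statement 1 follows.

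### Part C: Every Good Code Yields a Good Interleaver

This part concerns the channel $W_0$. Put
$$\Lambda(\hat s)=\phi_n(a(\hat s))-|b(\hat s)|,\qquad\operatorname{err}(s,\hat s)=\#\{p:s_p\notin\hat s_p\}.$$
By Lemma 2(a), enlarging lists cannot decrease $\Lambda$, and
$$\Lambda\ge2|a|-|b|.\tag{7}$$
For $0<\delta\le1$, call a stochastic code *$\delta$-good* if $\mathbb E\Lambda(\hat S)\le\delta N$ and $\mathbb E\operatorname{err}(S,\hat S)\le\delta N$ against every jammer.

**Theorem 6.** *There are fixed constants $C_0,c_0>0$ such that, if a $\delta$-good code of length $n$ exists, then some interleaver of length $n$ has loss at most $C_0\delta^{c_0}N$.*

We prove four claims first. Fix a $\delta$-good code. In this part, $o(1)$ denotes a quantity bounded by a constant times a positive power of $\delta$. The constant and the power do not depend on $M$, $n$ or the code.

Let $\Delta$ be normalized Hamming distance, and let $\operatorname{av}_p$ denote the average over positions. A *copy* is a random pair with the law of $(S,X)$. A *view* of $x$ is a possible output of the block channel on input $x$. Every vector of pairs that contains $x$ coordinatewise is a view of $x$.

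We use Marton's inequality [15] in the following form. A law $\mu$ and a product law $\nu$ on sequences of length $N$ have a coupling with
$$\mathbb E\Delta\le\sqrt{D(\mu\|\nu)/N},$$
where $D(\cdot\|\cdot)$ is relative entropy.

**Claim 7.** *Let $(S,X)$ be a copy, and let $Y$ be a random view of $X$ that may depend on $S$ in any way. Draw $\hat S$ from $g(\cdot|Y)$ using fresh randomness. Then $\mathbb E\Lambda(\hat S)\le\delta N$ and $\mathbb E\operatorname{err}(S,\hat S)\le5\sqrt\delta N$.*

*Proof.* The conditional law of $Y$ given $X$ defines a legal jammer that produces the same law of $(X,Y,\hat S)$. This gives the first bound.

Write $\mu_p(\cdot|x)$ for the law of $S_p$ given $X=x$. In the actual game, $S$ and $\hat S$ are independent given $X$. Hence
$$\operatorname{av}_p\mathbb E\,\mu_p(A\setminus\hat S_p\,|X)\le\delta.$$
If $S_p\notin\hat S_p$, then either $\mu_p(S_p|X)\le\sqrt\delta$ or $\mu_p(A\setminus\hat S_p|X)>\sqrt\delta$. The first event has probability at most $4\sqrt\delta$. By Markov's inequality, the second has average probability at most $\sqrt\delta$. ∎

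**Claim 8.** *If two jointly distributed copies $(S,X)$ and $(S',X')$ satisfy $\mathbb E\Delta(X,X')=t$, then*
$$\mathbb E\Delta(S,S')\le\tfrac92\sqrt{h(t)+2t}+o(1).$$
*Moreover, $H(X)\ge(2-o(1))N$.*

*Proof.* We construct a third copy and show the decoder a view that fits all three.

Let $I=\{q:X_q\ne X'_q\}$, $\Theta=(I,X_I)$ and $r=\sqrt{h(t)+2t}$. Then $H(\Theta)\le r^2N$. The mean relative entropy of the law of $S$ given $\Theta$, with respect to the uniform law, is therefore at most $r^2N$. By Marton's and Jensen's inequalities, we can adjoin a vector $U$ that is uniform given $\Theta$ and satisfies $\mathbb E\Delta(S,U)\le r$.

Let $Z$ be uniform on $(A\setminus\{0\})^N$, independently of everything so far. Then $(U+Z,\Theta)$ has the law of $(U,\Theta)$. Draw $(S'',X'')$ from the conditional law of $(S,X)$ given $(U,\Theta)$, evaluated at $(U+Z,\Theta)$. This is a copy, and
$$X''_I=X_I,\qquad\mathbb E\Delta(S'',S+Z)\le2r.$$

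At each position, $X,X',X''$ take at most two values. Choose a vector $Y$ of pairs containing all three, and decode it. By Claim 7, $\hat S_p$ contains $S_p$, $S'_p$ and $S''_p$, except with average probability $o(1)$. Hence it contains $S_p$, $S'_p$ and $S_p+Z_p$, except with average probability $2r+o(1)$.

These last three symbols are never all equal. Given $S_p\ne S'_p$, they are distinct with probability $2/3$. So
$$\mathbb E|b(\hat S)|\le(2r+o(1))N,\qquad\mathbb E|a(\hat S)|\ge\big(\tfrac23\mathbb E\Delta(S,S')-2r-o(1)\big)N.$$
The first assertion now follows from (7) and $\mathbb E\Lambda\le\delta N$.

For the second, take $X'=X$ and let $S,S'$ be independent given $X$. Then $\mathbb E\Delta(S,S')=o(1)$. Fano's inequality gives $H(S|X)\le H(S|S')=o(1)N$, and $H(X)\ge H(S)-H(S|X)$. ∎

Let $(U_1,U_2)$ have i.i.d. coordinates, each obtained by choosing a uniform pair in $A$ and drawing twice from it independently. Each $U_k$ is uniform. The difference $U_2-U_1$ is independent of $U_1$. Each of its coordinates is zero with probability $1/2$ and is otherwise uniform on $A\setminus\{0\}$.

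**Claim 9.** *There is a kernel $\Gamma$ that turns a uniform $U\in A^N$ into a copy $(S,X)$ with $\mathbb E\Delta(X,U)=o(1)$. If $\Gamma$ is applied independently to $U_1$ and $U_2$, the resulting source blocks satisfy $\mathbb E\Delta(S'_1,S'_2)\le\frac12+o(1)$.*

*Proof.* Let the jammer use independent uniform lines, and let $Y$ be the output. Draw $(S_1,X_1)$ and $(S_2,X_2)$ independently from the law of $(S,X)$ given $Y$.

For any law $\mu$ on $A$ and any list $R$,
$$\sum_s\mu(s)^2\ge\frac{\mu(R)^2}{|R|}\ge\frac1{|R|}-2\mu(A\setminus R).$$
By (7),
$$\sum_p\frac1{|\hat S_p|}=\frac N2+\frac{|b|}2-\frac{|a|}4\ge\frac{N-\Lambda}2.$$
Apply the first inequality to the law of $S_p$ given $Y$, with $R=\hat S_p$. This gives $\mathbb E\Delta(S_1,S_2)\le\frac12+\frac52\delta$.

The triple $(Y,X_1,X_2)$ takes values in a product set of size $24^N$. By Claim 8,
$$H(Y,X_1,X_2)=2H(X,Y)-H(Y)\ge2H(X)+2N\log3-N\log6\ge N(\log24-o(1)).$$
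The uniform law on that set has $(U_1,U_2)$ as its marginal. So the relative entropy of $(X_1,X_2)$ with respect to $(U_1,U_2)$ is $o(1)N$. Marton's inequality couples them with $\mathbb E\Delta(X_k,U_k)=o(1)$ for $k=1,2$.

Let $\Gamma$ be the conditional law of $(S_1,X_1)$ given $U_1$. Draw $(S'_k,X'_k)$ from $\Gamma(\cdot|U_k)$, using fresh randomness for each $k$. These are copies, and $\mathbb E\Delta(X'_k,X_k)=o(1)$. Claim 8 gives $\mathbb E\Delta(S'_k,S_k)=o(1)$, and the triangle inequality finishes the proof. ∎

**Claim 10.** *There are an interleaver $\pi$ and permutations $\tau_p$ of $A$ such that*
$$\operatorname{av}_p\Pr\{S_p\ne\tau_p(X_{\pi p})\}=o(1).$$

*Proof.* Let $(S,X,U)$ be as in Claim 9, and let $\chi_1,\chi_2,\chi_3$ be the nontrivial characters of $A$. Let $L_{p,i}$ be the orthogonal projection of $\chi_i(S_p)$ onto sums of mean-zero functions of single coordinates of $U$. Put
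$$\varepsilon_{p,i}=\mathbb E(\chi_i(S_p)-L_{p,i})^2=1-\mathbb EL_{p,i}^2,\qquad\varepsilon_p=\sum_i\varepsilon_{p,i}.$$

The function $\mathbb E[\chi_i(S_p)|U]$ has mean zero and norm at most one. The transition from $U_1$ to $U_2$ multiplies a character involving $k$ coordinates by $3^{-k}$. Hence
$$\mathbb E\,\chi_i(S'_{1,p})\chi_i(S'_{2,p})\le\tfrac13(1-\varepsilon_{p,i})+\tfrac19\varepsilon_{p,i}.$$
Since $\mathbf 1\{s=s'\}=\frac14(1+\sum_i\chi_i(s)\chi_i(s'))$, we obtain
$$\Pr\{S'_{1,p}=S'_{2,p}\}\le\tfrac12-\tfrac1{18}\varepsilon_p.$$
Claim 9 therefore gives $\operatorname{av}_p\varepsilon_p=o(1)$.

The next step is a weak form of the Friedgut–Kalai–Naor theorem [16], [17], which we prove for completeness. Fix $p,i$, and write
$$\xi=\chi_i(S_p),\qquad \varepsilon=\varepsilon_{p,i},\qquad L_{p,i}=\sum_q\ell_q(U_q),\qquad v_q=\mathbb E\ell_q^2.$$
We have $|\ell_q|\le2\sqrt{v_q}$ and $\sum_qv_q=1-\varepsilon$. Hoeffding's inequality gives $\|L_{p,i}\|_8=O(1)$. So $Q=L_{p,i}^2-\sum_q\ell_q^2$ has $\|Q\|_4=O(1)$. Also, $Q$ is orthogonal to every function of a single coordinate. Since $\xi^2=1$, Hölder's inequality gives
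$$2\sum_{q\ne q'}v_qv_{q'}=\mathbb EQ^2=\mathbb E\,Q(L_{p,i}^2-\xi^2)\le\|Q\|_4\|L_{p,i}+\xi\|_4\|L_{p,i}-\xi\|_2=O(\sqrt\varepsilon).$$
The sum on the left is at least $(1-\varepsilon)(1-\varepsilon-\max_qv_q)$. Hence some $q$ satisfies
$$\mathbb E(\xi-\ell_q)^2=1-v_q=O(\sqrt\varepsilon).$$

Thus each $\chi_i(S_p)$ is close to a bounded mean-zero function of one coordinate. Because $\chi_1\chi_2\chi_3=1$, the product of the three approximants has mean $1-O(\varepsilon_p^{1/4})$. This mean would be zero if the three coordinates were not all equal. So they coincide when $\varepsilon_p$ is below an absolute constant.

Taking signs of the approximants gives a coordinate $q(p)$ and a map $\tau_p:A\to A$ with
$$\Pr\{S_p\ne\tau_p(U_{q(p)})\}=O(\sqrt{\varepsilon_p}).$$
For larger $\varepsilon_p$, this bound is trivial.

For all but $o(1)N$ positions, this probability is less than $1/4$. At such a position $\tau_p$ is onto, because $S_p$ is uniform. Two such positions cannot share $q(p)$, since one source symbol would then predict an independent one with probability above $1/2$. Extend this partial injection to a bijection $\pi$, and use arbitrary permutations $\tau_p$ elsewhere. Finally, replace $U$ by $X$, using $\mathbb E\Delta(X,U)=o(1)$. ∎

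*Proof of Theorem 6.* Take $\pi$ from Claim 10, and let $E$ attain its loss. Let the jammer use a fixed sequence that erases exactly $E$. The lists $R_p=\tau_p(Y_{\pi p})$ have deterministic sizes, and $\Lambda(R)=\operatorname{loss}(\pi)$.

Now $Y$ is a function of $X$, and $H(Y)\le2N-\sum_q\log|Y_q|$. By Claim 8,
$$\sum_q\big(\log|Y_q|-H(X_q|Y)\big)\le2N-H(X)=o(1)N.$$
Let $\eta_q(Y)$ be the total variation distance between the law of $X_q$ given $Y$ and the uniform law on $Y_q$. Pinsker's inequality gives $\operatorname{av}_q\mathbb E\eta_q=o(1)$.

Given $Y$, the estimate $\hat S$ is independent of $X$. Whenever $R_p\not\subseteq\hat S_p$, we therefore have
$$\Pr\{\tau_p(X_{\pi p})\notin\hat S_p\mid Y,\hat S\}\ge\tfrac14-\eta_{\pi p}(Y).$$
The left side has average expectation $o(1)$, by Claim 10 and $\delta$-goodness. So the expected number of positions with $R_p\not\subseteq\hat S_p$ is $o(1)N$.

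Replacing $\hat S_p$ by $A$ at each such position raises $\Lambda$ by $O(1)$. The resulting lists contain the $R_p$. By monotonicity,
$$\operatorname{loss}(\pi)=\Lambda(R)\le\mathbb E\Lambda(\hat S)+o(1)N\le o(1)N.\qquad∎$$

### Part D: The Converse

We may take $C_0$ and $c_0$ rational. With $\gamma$ from Lemma 2, compute an integer $B\ge4$ such that
$$mC_0(2/B)^{c_0}<\gamma.$$

Suppose a code guarantees $D\le v+1/B$ for the measure (4). The noise in $W_\kappa$ acts only on the output of $W_0$, so it can be absorbed into the decoder. Drop the last, nonnegative, term of (4), and use $B\kappa\le1/B$. For every jammer,
$$\mathbb E\Lambda+B\,\mathbb E\operatorname{err}\le NB\kappa+n/B\le2N/B.$$
Since $\operatorname{err}\ge0$ and $\Lambda\ge-N$, the resulting code is $(2/B)$-good.

Theorem 6 gives an interleaver of loss less than $\gamma n$. By Lemma 2(d), $M$ halts. This proves statement 3. The same argument with $\kappa=0$ completes statement 4, and with it the proof of Theorem 1. ∎

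## IV. Some Consequences of Theorem 1

### A. Existence of an Equilibrium

**Corollary 11.** *Consider rational systems on the alphabets of Theorem 1, with a uniform source and no shared randomness.*

1. *Deciding whether an equilibrium exists at some block length is equivalent to the halting problem.*
2. *It is undecidable whether $\overline D_n-\underline D_n\to0$.*
3. *Among systems that have an equilibrium, no computable function of the system bounds the least block length at which one exists.*

*Proof.* For a given $n$, the existence of an equilibrium is a first-order sentence over the reals, and so is decidable [18]. A search over $n$ therefore halts exactly when an equilibrium exists. Theorem 1 gives the reverse reduction.

In Theorem 1, the difference of the values tends to $D^*-v$. This is zero if $M$ halts and at least one otherwise, which proves the second statement.

A computable bound on the least block length would make the search finite, contradicting the first statement. ∎

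### B. The Minimax Distortion

**Corollary 12.** *Fix the uniform source and the deterministic channel $W_0$, and allow no shared randomness.*

1. *For any constant $c$, no algorithm given a rational $d$ always returns $D^*$ to within $c$.*
2. *No algorithm given a rational $d$ with values in $[0,1]$ and a rational $\epsilon>0$ always returns $D^*$ to within $\epsilon$.*
3. *Every sound proof system with mechanically checkable proofs fails to prove some true bound $D^*\ge r$ with rational $d$ and $r$.*

*Proof.* The first two statements follow from statement 4 of Theorem 1 by rescaling $d_0$. If the third failed, we could decide halting by running $M$ while searching for a proof of $D^*\ge v_0+1$. ∎

In particular, $D^*$ has no single-letter formula that can be evaluated to arbitrary precision, even if the formula is designed for this source and channel alone.

## V. Discussion

The equilibria in Theorem 1 are close in form to those of [4]. The jammer is constant, and the user only rearranges source symbols. The undecidability lies in whether a safe rearrangement exists.

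The jammer's knowledge of the codeword enters only through Claims 7 and 8, where it makes three codewords look alike. That threat forces a good encoder to be nearly an interleaver, and an attack that ignores the codeword then exposes the interleaver's loss. One secret bit defeats this last attack, because the jammer no longer knows which of two interleavers is in use.

The result has limits. The alphabets are very large, and the gap is tiny relative to the largest value of $d$. We prove that $D^*$ is an uncomputable function of $d$; we do not exhibit a single system whose value is an uncomputable real. The converse uses non-causal observation and makes no claim about causal jammers. Binary and Gaussian systems may still admit complete solutions.

## VI. Conclusion

For a non-causal correlated jammer and codes without shared randomness, the matching conditions of [4] cannot be completed to a decidable characterization of equilibrium, even on fixed finite alphabets. The minimax distortion is also uncomputable, already for one source and one deterministic channel. The undecidability of equilibrium holds even among systems that a single shared secret bit would solve with uncoded transmission.

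## References

[1] C. E. Shannon, "Coding theorems for a discrete source with a fidelity criterion," *IRE Nat. Conv. Rec.*, 1959.

[2] M. Gastpar, B. Rimoldi and M. Vetterli, "To code, or not to code: Lossy source-channel communication revisited," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[3] T. Başar, "The Gaussian test channel with an intelligent jammer," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[4] A. J. Budkuley, B. K. Dey and V. M. Prabhakaran, "Correlated jamming in a joint source channel communication system," arXiv:1404.5055.

[5] Y. Kochman, A. Mazumdar and Y. Polyanskiy, "The adversarial joint source-channel problem," *Proc. IEEE ISIT*, 2012.

[6] A. J. Young and Y. Polyanskiy, "Converse and duality results for combinatorial source-channel coding in binary Hamming spaces," *Proc. IEEE ISIT*, 2015.

[7] A. S. Vora and A. A. Kulkarni, "Minimax theorems for finite blocklength lossy joint source-channel coding over an AVC," arXiv:1907.05324.

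[8] D. Elkouss and D. Pérez-García, "Memory effects can make the transmission capability of a communication channel uncomputable," *Nature Communications*, vol. 9, 2018.

[9] C. T. Li, "Undecidability of network coding, conditional information inequalities, and conditional independence implication," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

[10] "The uncomputability of Gaussian network capacity," arXiv:2612.51166.

[11] L. Bowen, M. Chapman, A. Lubotzky and T. Vidick, "The Aldous–Lyons conjecture I: Subgroup tests," arXiv:2408.00110.

[12] L. Bowen, M. Chapman and T. Vidick, "The Aldous–Lyons conjecture II: Undecidability," arXiv:2501.00173.

[13] "The uncomputability of quantum capacity," arXiv:2612.19998.

[14] D. Gottesman and S. Irani, "The quantum and classical complexity of translationally invariant tiling and Hamiltonian problems," *Proc. IEEE FOCS*, 2009.

[15] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

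[16] E. Friedgut, G. Kalai and A. Naor, "Boolean functions whose Fourier transform is concentrated on the first two levels," *Adv. Appl. Math.*, vol. 29, 2002.

[17] N. Alon, I. Dinur, E. Friedgut and B. Sudakov, "Graph products, Fourier analysis and spectral techniques," *Geom. Funct. Anal.*, vol. 14, 2004.

[18] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*, University of California Press, 1951.
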